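# Classification of extremal correlation coefficients for functional data

Claude

*Autonomous unpublished manuscript*

## Summary

We determine all correlation coefficients for the extremes of jointly regularly varying elements of a separable Banach space, for every tail index $\alpha>0$. A coefficient is required only (i) to be a continuous, scale-invariant function of the exponent measure of a pair, (ii) to produce correlation matrices, and (iii) to vanish under asymptotic independence. Every such coefficient is shown to be a power series, with positive definite terms, in one measure attached to the pair. For curves in $L^2$, the coefficients that use only norms and inner products are the mixtures of products of an explicit two-parameter family. Exactly one of them allows every extension of a correlation matrix to be realized by a further curve. It requires no moments. For independent observations with continuously distributed norms, its rank estimator is consistent, and asymptotically normal around its finite-threshold value. We also prove that, unless $\alpha=2$, no coefficient returns the correlation parameter of the Student distributions.

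## 1. Introduction

An analysis of extreme curves often ends with a matrix. For the sectors of a stock market or a network of weather stations, each entry says how strongly two series tend to be large on the same day and with the same shape. The matrix is then read, decomposed or clustered like an ordinary correlation matrix. It is natural to ask which measures of extremal dependence justify this practice.

Kim & Kokoszka (2024) introduced an extremal correlation coefficient for regularly varying curves in $L^2$ and proved that its sample version is consistent. Their construction uses second moments, so the tail index must satisfy $\alpha>2$. They asked for a correlation-like measure that needs only $\alpha>0$, and named the codifference and the covariation as candidates.

This paper answers the question by describing all such measures. The main result, Theorem 1, assumes no integral form and no linearity in the angular measure, and it holds in every separable Banach space. It allows us to settle three more specific questions: (i) which coefficients can be built from the norms and the inner product of two curves, (ii) whether one of them is canonical, and (iii) whether an extremal coefficient can agree with the usual correlation in elliptical models. The answers are Theorems 2, 3 and 4. To our knowledge, the classification is new even for nonnegative random variables.

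Several particular measures have been studied for random vectors. The tail dependence coefficient is positive definite (Schlather & Tawn, 2003), but its matrices form a set that is computationally hard to recognize (Janssen et al., 2023). Building on Larsson & Resnick (2012), Cooley & Thibaud (2019) defined a positive semidefinite tail pairwise dependence matrix for $\alpha=2$. Versions for other indices appear in Damarackas & Paulauskas (2017) and Kiriliouk & Zhou (2022). Broadhead & Cooley (2026) define an extremal correlation by polarizing a tail scale. For curves, Clémençon et al. (2023) study the covariance operator of the angular measure. The coefficient singled out by Theorem 3 is the functional form of the measure of Cooley and Thibaud. Our contribution is its uniqueness, not its formula.

The closest classification results come from harmonic analysis. Schoenberg (1942) described the isotropic positive definite kernels on the Hilbert sphere; see FitzGerald et al. (1995) for several variables and Berg & Porcu (2017) for the product of a sphere and a group. Fuglede (2005) and Hein & Bousquet (2005) described homogeneous kernels on the half-line. In our setting, their result covers nonnegative variables and coefficients that are assumed in advance to be linear in the exponent measure. The tensor products that appear below are familiar from representations of groups of nonsingular transformations (Neretin, 1996).

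The mathematical difficulty is that a coefficient is, at the outset, an arbitrary continuous function on an infinite-dimensional set of measures. We test it on families of curves that share prescribed fractions of their extreme events. Positive definiteness then forces it to be analytic in those fractions. A second family of tests shows that each term of the expansion is itself positive definite.

## 2. Regular variation in Banach spaces

Let $\mathbb B$ be a separable real Banach space and $\mathbb S$ a nonempty closed subset of its unit sphere. Random elements take values in the cone $\mathcal C=\{r\theta:r\ge0,\ \theta\in\mathbb S\}$. The main cases are $\mathcal C=[0,\infty)$, $\mathcal C=\mathbb R$ and $\mathcal C=\mathbb H$, where $\mathbb H$ is an infinite-dimensional separable Hilbert space such as $L^2[0,1]$. The index $\alpha>0$ is fixed and arbitrary. We use the $M_0$ convergence of Hult & Lindskog (2006), that is, convergence of the integrals of bounded continuous functions that vanish near the origin.

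**Definition 1.** The vector $(X_1,\dots,X_d)$ is *jointly regularly varying* with index $-\alpha$ if, for some $b(n)\to\infty$,
$$n\,\mathrm{pr}\{(X_1,\dots,X_d)/b(n)\in\cdot\}\stackrel{M_0}{\longrightarrow}\mu,$$
where $\mu$ is homogeneous of order $-\alpha$ and $c_a=\mu(\|x_a\|>1)>0$ for every $a$.

Dividing $X_a$ by $c_a^{1/\alpha}$ makes every $c_a$ equal to one. We call the resulting $\mu$ the *normalized exponent measure*. It does not depend on $b(n)$, and it does not change when the components are multiplied by positive constants.

By polar decomposition, there are a $\sigma$-finite measure space $(\Omega,\lambda)$ and functions $f_a:\Omega\to\mathcal C$ with $\int\|f_a\|^\alpha d\lambda=1$ such that, for Borel sets $E$ not containing the origin,
$$\mu(E)=\int_\Omega\int_0^\infty I\{r(f_1,\dots,f_d)\in E\}\,\alpha r^{-\alpha-1}dr\,d\lambda. \tag{1}$$
We call any measurable $f:\Omega\to\mathcal C$ with $\int\|f\|^\alpha d\lambda=1$ a *spectral function*. It is described by its probability density $p=\|f\|^\alpha$ and its shape $\theta=f/\|f\|$, and we also write $f=(p,\theta)$.

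Every finite family of spectral functions on a common space arises in this way. To see this, put $m=(\sum_a\|f_a\|^\alpha)^{1/\alpha}$, draw $\omega$ from $m^\alpha\lambda/d$, and multiply $(f_1,\dots,f_d)(\omega)/m(\omega)$ by an independent Pareto variable with tail $r^{-\alpha}$.

## 3. Bivariate regular variation and the overlap measure

Let $(X,Y)$ have spectral functions $(p_X,\theta_X)$ and $(p_Y,\theta_Y)$. The marginal angular measure $\Gamma_X$ is the law of $\theta_X$ under $p_X\lambda$, and $\Gamma_Y$ is defined in the same way. The *overlap measure* $\sigma$ on $\mathbb R\times\mathbb S\times\mathbb S$ is the image of $(p_Xp_Y)^{1/2}\lambda$ under
$$(s,\theta,\theta')=\Big(\tfrac12\log\frac{p_X}{p_Y},\ \theta_X,\ \theta_Y\Big).$$
It records the relative size and the two shapes in those events in which both curves are extreme. Asymptotic independence means $\sigma=0$.

For a nonnegative $\alpha$-homogeneous function $g$, (1) gives $\int g(f_X,f_Y)d\lambda=\mu(g>1)$. The triple $(\sigma,\Gamma_X,\Gamma_Y)$ therefore depends only on $\mu$. We call a triple $(\sigma,\Gamma,\Gamma')$, with $\Gamma$ and $\Gamma'$ probability measures, *admissible* if
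$$\int e^{s}I(\theta\in\cdot)\,d\sigma\le\Gamma,\qquad \int e^{-s}I(\theta'\in\cdot)\,d\sigma\le\Gamma'. \tag{2}$$

**Lemma 1.** *The map $\mu\mapsto(\sigma,\Gamma_X,\Gamma_Y)$ is a bijection from the normalized bivariate exponent measures onto the admissible triples. A sequence of such measures converges in $M_0$ if and only if the triples converge weakly.*

Proofs not given in the main text are in the Supplementary material.

## 4. Extremal correlation coefficients

**Definition 2.** An *extremal correlation coefficient* on $\mathcal C$ assigns a real number $\rho(X,Y)$ to every jointly regularly varying pair with index $-\alpha$, in such a way that:

(A1) $\rho(X,Y)$ is a continuous function of the normalized exponent measure of $(X,Y)$;

(A2) for every $d$ and every jointly regularly varying $(X_1,\dots,X_d)$, the matrix $\{\rho(X_a,X_b)\}$ is symmetric and positive semidefinite with unit diagonal;

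(A3) $\rho(X,Y)=0$ if $X$ and $Y$ are asymptotically independent.

To state the main result, we need one more notion. A *feature system* consists, for each $q\ge1$, of a real Hilbert space $\mathbb K_q$, a strongly continuous group $\{U_q(s):s\in\mathbb R^q\}$ of orthogonal operators on it, and a function $\Phi_{q,\Gamma}\in L^2(\Gamma^{q};\mathbb K_q)$ for every probability measure $\Gamma$ on $\mathbb S$. Powers of measures are product measures. Two conditions are imposed.

(F1) For every $\Gamma$, $\ \sum_q\int\|\Phi_{q,\Gamma}\|^2d\Gamma^q=1$.

(F2) If random shapes $\Theta_l$ with laws $\Gamma_l$ converge almost surely to $\Theta$ with law $\Gamma$, then
$$\sum_qE\|\Phi_{q,\Gamma_l}(\Theta_l^1,\dots,\Theta_l^q)-\Phi_{q,\Gamma}(\Theta^1,\dots,\Theta^q)\|^2\to0,$$
where the $(\Theta^j_l,\Theta^j)$, $j\ge1$, are independent copies of $(\Theta_l,\Theta)$.

**Theorem 1.** *For every $\alpha>0$ and every cone $\mathcal C$ as in Section 2, $\rho$ is an extremal correlation coefficient if and only if there is a feature system such that*
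$$\rho(X,Y)=\sum_{q=1}^\infty\int\big\langle U_q(s_1,\dots,s_q)\,\Phi_{q,\Gamma_X}(\theta_1,\dots,\theta_q),\ \Phi_{q,\Gamma_Y}(\theta_1',\dots,\theta_q')\big\rangle\prod_{j=1}^q\sigma(ds_j,d\theta_j,d\theta_j'). \tag{3}$$

The term of order $q$ compares features of the two curves over $q$ separate joint extreme events. The tail index does not appear in (3), so the class of coefficients is the same for all $\alpha$ once it is expressed through the triple.

We now specialize to $\mathbb H$, $\mathbb R$ and $[0,\infty)$. A coefficient is *isotropic* if it depends only on the image of $\sigma$ under $(s,\theta,\theta')\mapsto(s,\langle\theta,\theta'\rangle)$. It then sees the curves only through $\|X\|$, $\|Y\|$ and $\langle X,Y\rangle$, as does the measure of Kim & Kokoszka (2024). On $[0,\infty)$, every coefficient is isotropic. For $m=0,1,\dots$ and $\tau\in\mathbb R$, put
$$h_{m,\tau}(X,Y)=\int e^{i\tau s}\langle\theta,\theta'\rangle^m\,d\sigma,$$
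with $0^0=1$. Let $\mathcal M$ be $\{0,1,2,\dots\}$, $\{0,1\}$ or $\{0\}$ according as $\mathcal C$ is $\mathbb H$, $\mathbb R$ or $[0,\infty)$. Let $\mathcal W$ be the disjoint union over $q\ge1$ of the spaces $(\mathcal M\times\mathbb R)^q$. We call its elements words.

**Theorem 2.** *Let $\mathcal C$ be $\mathbb H$, $\mathbb R$ or $[0,\infty)$. The formula*
$$\rho(X,Y)=\int_{\mathcal W}\prod_{j=1}^q h_{m_j,\tau_j}(X,Y)\ \nu(dw),\qquad w=(m_j,\tau_j)_{j\le q}, \tag{4}$$
*gives a bijection between the isotropic extremal correlation coefficients and the probability measures $\nu$ on $\mathcal W$ that are invariant under permutations of the letters and under a simultaneous change of sign of all the $\tau_j$.*

For example, the tail dependence coefficient of the norms is
$$\int\min(p_X,p_Y)\,d\lambda=\int e^{-|s|}d\sigma=\int_{\mathbb R} h_{0,\tau}\,\frac{d\tau}{\pi(1+\tau^2)}.$$
Words of length two or more give coefficients that are not linear in the exponent measure. The next result shows that they occur naturally. Let $N$ be the Poisson process with intensity $\mu$, which is the limit of the rescaled sample. Let $N_X$ and $N_Y$ be the point processes of its nonzero first and second coordinates.

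**Proposition 1.** *Let $\mathcal C=[0,\infty)$. The Pearson correlations $\mathrm{corr}\{\Psi(N_X),\Psi(N_Y)\}$, where $\Psi$ is a real statistic with finite positive variance, are exactly the coefficients (4) with absolutely continuous $\nu$. Every extremal correlation coefficient is a uniform limit of such correlations.*

## 5. The canonical coefficient

For $\mathcal C=\mathbb H$ or $\mathbb R$, let $\rho^*=h_{1,0}$. If $\Lambda$ is the joint angular measure of $(X,Y)$ with respect to any norm on the product space, then
$$\rho^*(X,Y)=\frac{\int\langle x,y\rangle(\|x\|\,\|y\|)^{\alpha/2-1}\,\Lambda(dx,dy)}{\big(\int\|x\|^\alpha d\Lambda\int\|y\|^\alpha d\Lambda\big)^{1/2}}.$$
The integrand in the numerator is zero if $x=0$ or $y=0$. All three integrands are bounded, so no moments are needed. This is the angular form of the coefficient of Kim & Kokoszka (2024) after a power transformation to the boundary index two, which their assumptions exclude.

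**Corollary 1.** *On $[0,\infty)$, every extremal correlation coefficient satisfies $|\rho|\le\rho^*$. On $\mathbb H$ or $\mathbb R$, an isotropic coefficient with $\rho(X,-X)=-1$ satisfies $|\rho(X,Y)|\le\int|\langle\theta,\theta'\rangle|\,d\sigma$. This bound equals $\rho^*(X,Y)$ when $\langle\theta,\theta'\rangle\ge0$ almost everywhere.*

*Proof.* We have $|h_{m,\tau}|\le h_{0,0}\le1$, and $h_{0,0}=\rho^*$ for nonnegative variables. This proves the first claim. For the second, (4) gives $-1=\int(-1)^{m_1+\dots+m_q}d\nu$. Almost every word therefore has a letter with $m_j\ge1$, and the modulus of that factor is at most the stated integral. ∎

Ordinary correlation has a further property: positive semidefiniteness is the only constraint on the correlations of a new variable with given ones. We say that $\rho$ has the *extension property* if the following holds. For every jointly regularly varying $(X_1,\dots,X_d)$, each correlation matrix of size $d+1$ with leading block $\{\rho(X_a,X_b)\}$ is the matrix of some jointly regularly varying vector whose first $d$ components have the same normalized exponent measure as $(X_1,\dots,X_d)$. This property guarantees, for instance, that a principal component of the matrix is represented by a regularly varying curve.

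**Theorem 3.** *(i) On $\mathbb H$, $\rho^*$ has the extension property, and no other isotropic extremal correlation coefficient has it.*

*(ii) On $\mathbb R$, every correlation matrix of every size is attained by $\rho^*$, and this is true of no other isotropic extremal correlation coefficient.*

One might also want a coefficient to return the correlation parameter of an elliptical model. Let $(X,Y)=R\,(G_1,G_2)$, where $G_1$ and $G_2$ are jointly standard normal with correlation $r$, and $R>0$ is independent of them with a regularly varying tail of index $-\alpha$. The Student distribution with $\alpha$ degrees of freedom has this form. The next theorem does not assume isotropy. It applies to any coefficient on a Banach space by restriction to a line.

**Theorem 4.** *In this model, every extremal correlation coefficient on $\mathbb R$ has the form $\rho(X,Y)=\sum_{j\ge0}\beta_jr^j$, with $\beta_j\ge0$ and*
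$$\beta_1\le\beta^*(\alpha)=\frac{2\,\Gamma(1+\alpha/4)^2}{\pi^{1/2}\,\Gamma\{(1+\alpha)/2\}},$$
*where $\Gamma$ is the gamma function. The bound is attained by $\rho^*$, and $\beta^*(\alpha)<1$ for $\alpha\ne2$. In particular, a coefficient with $\rho(X,Y)=r$ for all $r$ exists if and only if $\alpha=2$.*

For $\alpha=1,3,4$, the bound is approximately $0.93$, $0.95$ and $0.85$.

These results decide the status of the two candidates mentioned in Section 1. For $\alpha>1$, the normalized covariation $\int f_X|f_Y|^{\alpha-1}\mathrm{sgn}(f_Y)\,d\lambda$ equals $r$ in the elliptical model. For $\alpha\neq2$, no symmetrization of it that preserves this value can satisfy (A1)–(A3). The same holds for the polarized correlation of Broadhead & Cooley (2026), which also equals $r$. The normalized codifference $1-\frac12\int\|f_X-f_Y\|^\alpha d\lambda$ does satisfy (A1)–(A3) for $\alpha\le2$, because $\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha$ is then a positive definite kernel on $\mathbb H$. For $\alpha<2$, its value at $(X,-X)$ exceeds $-1$, so it differs from $\rho^*$ and lacks the extension property.

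## 6. Estimation

The coefficient $\rho^*$ can be estimated without estimating any tail index. For curves $X_1,\dots,X_d$ in $\mathbb H$, let $F_a$ be the distribution function of $\|X_a\|$, and put $V_a=1-F_a(\|X_a\|)$ and $\Theta_a=X_a/\|X_a\|$.

**Assumption 1.** The $F_a$ are continuous, and $(\Theta_1/V_1,\dots,\Theta_d/V_d)$ is jointly regularly varying with index $-1$ and normalized exponent measure $\mu$. We observe $n$ independent copies of $(X_1,\dots,X_d)$. The number $d$ is fixed, $k\to\infty$ and $k/n\to0$.

Let $\rho^*_{ab}$ be the canonical coefficient of the standardized curves. If the original vector is jointly regularly varying with any index, standardization replaces $f_a$ by $p_a\theta_a$, so $\rho^*_{ab}=\rho^*(X_a,X_b)$. Assumption 1 also allows norms with unequal tail indices or light tails.

Fix a twice continuously differentiable $\psi\ge0$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and has integral one, such as $\psi(t)=4(1-t)_+^3$. Let $R_{ai}$ be the rank of $\|X_{ai}\|$ in sample $a$, with rank one for the largest, and let $M_i=(\sum_a1/R_{ai})^{-1}$. Define
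$$\hat s_{ab}=\frac1k\sum_{i=1}^n\psi\Big(\frac{M_i}k\Big)\frac{M_i\,\langle\Theta_{ai},\Theta_{bi}\rangle}{(R_{ai}R_{bi})^{1/2}},\qquad \hat\rho_{ab}=\frac{\hat s_{ab}}{(\hat s_{aa}\hat s_{bb})^{1/2}}.$$
Whenever it is defined, $(\hat\rho_{ab})$ is a correlation matrix.

For nonzero $x\in\mathbb H^d$, write $u_j=1/\|x_j\|$, $\theta_j=x_j/\|x_j\|$, $M=1/\sum_j\|x_j\|$ and $w_j=M\|x_j\|$. Put $g_{ab}(x)=\psi(M)(w_aw_b)^{1/2}\langle\theta_a,\theta_b\rangle$ and $D_j=u_j\,\partial/\partial u_j$. Define
$$L_{ab,j}(t)=\int_{u_j>t}u_j^{-1}D_jg_{ab}\,d\mu,\qquad J_{ab}(x)=g_{ab}(x)+\sum_jL_{ab,j}(u_j),$$
and $Q_{ab}=J_{ab}-\rho^*_{ab}(J_{aa}+J_{bb})/2$. The finite-threshold value is $\rho^{(n)}_{ab}=s^{(n)}_{ab}/(s^{(n)}_{aa}s^{(n)}_{bb})^{1/2}$, where $s^{(n)}_{ab}=(n/k)E\,g_{ab}\{(k/n)(\Theta_j/V_j)_{j\le d}\}$.

**Theorem 5.** *Under Assumption 1, $\rho^{(n)}_{ab}\to\rho^*_{ab}$, and the variables $k^{1/2}(\hat\rho_{ab}-\rho^{(n)}_{ab})$ converge jointly to a centred normal law with covariances $\int Q_{ab}Q_{a'b'}\,d\mu$. In particular, $\hat\rho_{ab}$ is consistent for $\rho^*_{ab}$.*

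The centre can be replaced by $\rho^*_{ab}$ if $k^{1/2}(\rho^{(n)}_{ab}-\rho^*_{ab})\to0$. The proof uses the classical projection method for rank statistics. Related expansions for the bivariate angular measure are given by Einmahl & Segers (2009) and Lhaut & Segers (2023).

## 7. Discussion

Isotropy cannot be dropped from Theorem 3. If $T$ is a bounded invertible operator on $\mathbb H$, then $\rho^*(TX,TY)$ also has the extension property. Coefficients that weight the time of day, or adapt to the marginal angular measures, are described by Theorem 1 instead.

The classification uses (A2) for matrices of all sizes, and we have not determined the class obtained when the size is bounded. Condition (A1) excludes measures of residual dependence under asymptotic independence. Theorem 5 does not address serial dependence or the choice of $k$.

---

# Supplementary material

## A. Preliminary results

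A real kernel is called positive definite if all its finite matrices are symmetric and positive semidefinite. Such a kernel is the inner product of a family of vectors in a real Hilbert space. By Section 2 and (A2), a coefficient defines a positive definite kernel $\rho(f,f')$ on the spectral functions of any measure space.

*Proof of Lemma 1.* Where $p_Xp_Y>0$, we have
$$(f_X,f_Y)=(p_Xp_Y)^{1/(2\alpha)}(e^{s/\alpha}\theta_X,\ e^{-s/\alpha}\theta_Y).$$
This part of $\mu$ is therefore generated, through (1), by the measure $\sigma$ and the functions $(e^{s/\alpha}\theta,e^{-s/\alpha}\theta')$. Since $e^s(p_Xp_Y)^{1/2}=p_X$, the difference between the two sides of the first inequality in (2) is the image of $p_XI(p_Y=0)\lambda$ under $\theta_X$. It is nonnegative and generates the part of $\mu$ on the axis $y=0$. The other axis is treated in the same way. Hence the triple is admissible and determines $\mu$. Joining the three pieces shows that every admissible triple occurs.

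Let $\Lambda$ be the angular measure of $\mu$ on $\{\|x\|^\alpha+\|y\|^\alpha=1\}$, which has total mass two. By homogeneity, $M_0$ convergence of $\mu$ is equivalent to weak convergence of $\Lambda$. Each member of the triple is an image of $\Lambda$ with a bounded continuous weight, and the weight vanishes wherever the map is undefined. So convergence of $\Lambda$ implies convergence of the triple.

Conversely, suppose that the triples converge. For $\varepsilon>0$, choose compact sets $K_j\subset\mathbb S$ with $\Gamma_X(K_j^c)\le\varepsilon4^{-j}$ along the sequence. Then
$$\Lambda(\|x\|^\alpha>2^{-j},\ x/\|x\|\notin K_j)\le\varepsilon2^{-j}.$$
Outside the union of these events, $x$ lies in a totally bounded set. The same holds for $y$, so the measures $\Lambda$ are tight. By the first two parts of the proof, they have only one limit point. ∎

We will use the following consequence. If spectral functions satisfy $f_l\to f$ and $f_l'\to f'$ almost everywhere, then their densities converge in $L^1$ by Scheffé's lemma. The triples then converge weakly, and so
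$$\rho(f_l,f_l')\to\rho(f,f'). \tag{A.1}$$

**Lemma 2.** *Let $K$ be a bounded positive definite kernel on $\Xi\times\{0,1\}^q\times\mathbb N$. Suppose that, whenever $l\ne l'$,*
$$K\{(\xi,\epsilon,l),(\xi',\epsilon',l')\}=G(\xi,\xi';J),\qquad J=\{j:\epsilon_j=\epsilon'_j\}.$$
*Then $\sum_{J\subset\{1,\dots,q\}}(-1)^{q-|J|}G(\xi,\xi';J)$ is positive definite on $\Xi$.*

*Proof.* Given finitely many real weights $a_\xi$, evaluate the quadratic form of $K$ at the weights $a_\xi(-1)^{\epsilon_1+\dots+\epsilon_q}/L$, $l\le L$. The terms with $l=l'$ contribute $O(1/L)$. Each set $J$ arises from $2^q$ pairs $(\epsilon,\epsilon')$, all with sign $(-1)^{q-|J|}$. Let $L\to\infty$. ∎

Let $\mathcal J_d$ be the set of $d$-tuples $A=(A_1,\dots,A_d)$ of Borel subsets of $(0,\infty)$, each of Lebesgue measure one. Put $r(A,A')=(|A_i\cap A_i'|)_{i\le d}$ and $\mathbf 1=(1,\dots,1)$. The next lemma is a Schoenberg-type theorem for overlaps of sets. Its last step is Bernstein's argument for absolutely monotone functions.

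**Lemma 3.** *Let $x_A$ and $y_A$, $A\in\mathcal J_d$, be vectors in a real Hilbert space. Suppose that $\langle x_A,x_{A'}\rangle$, $\langle y_A,y_{A'}\rangle$ and $\langle x_A,y_{A'}\rangle$ are continuous functions $g_x$, $g_y$ and $g$ of $r(A,A')\in[0,1]^d$. Then $g_x$ is a power series with nonnegative coefficients on $[0,1]^d$. Moreover, $g(r)=\sum_mc_mr^m$ there, with $\sum_m|c_m|\le\{g_x(\mathbf 1)+g_y(\mathbf 1)\}/2$.*

*Proof.* Fix $N\ge1$ and $m\in\{0,\dots,N\}^d$. Put $q=\sum_im_i$ and split $\{1,\dots,q\}$ into blocks $I_i$ of sizes $m_i$. Take disjoint intervals $C_{j,0},C_{j,1}$, $j\le q$, of length $1/N$. Let $A_i^{\epsilon,l}$ be the union of the $C_{j,\epsilon_j}$, $j\in I_i$, and a further interval of length $1-m_i/N$. Choose these further intervals disjoint for different $l$, and disjoint from all the $C_{j,0}$ and $C_{j,1}$.

For $l\neq l'$, the overlaps are $r_i=|J\cap I_i|/N$. Lemma 2, with $\Xi$ a single point, gives $\Delta^mg_x(0)\ge0$, where $\Delta^m$ is the mixed forward difference with step $1/N$. The Bernstein polynomial of $g_x$ is
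$$\sum_m\Delta^mg_x(0)\prod_{i=1}^d\binom N{m_i}r_i^{m_i}.$$
Its coefficients are thus nonnegative, with sum $g_x(\mathbf 1)$, and it converges to $g_x$ as $N\to\infty$. Along a subsequence every coefficient converges, and the limits are summable. The limiting series equals $g_x$ on $[0,1)^d$ by dominated convergence, and on $[0,1]^d$ by continuity.

Now apply this result to the families $x_A\pm y_A$, whose inner products are $g_\pm=g_x+g_y\pm2g$. Since $g=(g_+-g_-)/4$, the absolute values of its coefficients sum to at most $\{g_+(\mathbf 1)+g_-(\mathbf 1)\}/4$. ∎

**Lemma 4.** *If power series with uniformly bounded coefficients converge pointwise on $[0,1)^d$ to a power series, then each coefficient converges to that of the limit.*

*Proof.* By dominated convergence, every subsequential limit of the coefficients represents the limiting function. The coefficients of a power series are unique. ∎

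## B. Proof of Theorem 1

Given a feature system and a spectral function $f=(p,\theta)$ with angular measure $\Gamma$, define $v(f)=\{v_q(f)\}_{q\ge1}$ in $\bigoplus_qL^2(\lambda^q;\mathbb K_q)$ by
$$v_q(f)(\omega_1,\dots,\omega_q)=\prod_jp(\omega_j)^{1/2}\ U_q\big[\{\tfrac12\log p(\omega_j)\}_j\big]\ \Phi_{q,\Gamma}\big[\{\theta(\omega_j)\}_j\big]. \tag{B.1}$$
The value is zero if some $p(\omega_j)=0$. By (F1), $\|v(f)\|=1$. By the group property, the right-hand side of (3) converges absolutely and equals $\langle v(f_X),v(f_Y)\rangle$.

### Sufficiency

The preceding remarks give (A2) and (A3). It remains to prove continuity. Apply Skorokhod's representation to the angular measures $\Lambda/2$ in the proof of Lemma 1. It then suffices to show that $v(f_l)\to v(f)$ whenever $f_l=(p_l,\theta_l)$ converges to $f=(p,\theta)$ almost everywhere.

Draw $\omega$ with density $p$, and an independent uniform variable $V$. Put $\omega_l=\omega$ if $Vp(\omega)\le p_l(\omega)$. Otherwise draw $\omega_l$ with density proportional to $(p_l-p)_+$. Then $\omega_l$ has density $p_l$, and almost surely $\omega_l=\omega$ for all large $l$. Hence $\theta_l(\omega_l)\to\theta(\omega)$ almost surely, and (F2) gives, for each $q$,
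$$\int\big\|\Phi_{q,\Gamma_l}[\{\theta_l(\omega_j)\}_j]-\Phi_{q,\Gamma}[\{\theta(\omega_j)\}_j]\big\|^2\prod_j(p_l\wedge p)(\omega_j)\,d\lambda^q\to0.$$

Let $\tilde v(f_l)$ be (B.1) with the leading factors $p_l^{1/2}$ replaced by $(p_l\wedge p)^{1/2}$. The last display, strong continuity and dominated convergence give $\tilde v_q(f_l)\to v_q(f)$ for each $q$. Since $\|\tilde v(f_l)\|\le1=\|v(f)\|$, it follows that $\tilde v(f_l)\to v(f)$ in norm. Finally, $\tilde v(f_l)$ is $v(f_l)$ multiplied pointwise by a number in $[0,1]$. Therefore $\|v(f_l)-\tilde v(f_l)\|^2\le1-\|\tilde v(f_l)\|^2\to0$.

### Necessity

By Lemma 1, $\rho$ is a continuous function $F(\sigma;\Gamma,\Gamma')$ of the admissible triple. In Steps 1–4, all angular measures have finite support.

*Step 1: analyticity.* Let $\sum_{i\le d}a_i\delta_{z_i}$ be admissible for $(\Gamma,\Gamma')$, where $a_i>0$ and the points $z_i=(s_i,\theta_i,\theta_i')$ need not be distinct. We claim that
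$$F\Big(\sum_ir_ia_i\delta_{z_i};\Gamma,\Gamma'\Big)=\sum_mc_mr^m\quad(r\in[0,1]^d),\qquad\sum_m|c_m|\le1. \tag{B.2}$$

Let $\Omega$ be the disjoint union of $d$ half-lines and two unit intervals. The $i$th half-line carries $a_i$ times Lebesgue measure. For $A\in\mathcal J_d$, regard $A_i$ as a subset of the $i$th half-line, and define two spectral functions.

The function $f_A$ has $(p,\theta)=(e^{s_i},\theta_i)$ on $A_i$. On the first unit interval it carries the remaining angular mass $\Gamma-\sum_ia_ie^{s_i}\delta_{\theta_i}$, in a way that does not depend on $A$. The function $f_A'$ has $(p,\theta)=(e^{-s_i},\theta_i')$ on $A_i$, and similarly carries the rest of $\Gamma'$ on the second unit interval. Both vanish elsewhere.

The pair $(f_A,f'_{A'})$ has overlap measure $\sum_ir_ia_i\delta_{z_i}$, with $r=r(A,A')$. The triples of $(f_A,f_{A'})$ and $(f'_A,f'_{A'})$ are also continuous functions of $r$. Lemma 3, applied to unit vectors representing the kernel $\rho$, proves (B.2).

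*Step 2: the terms of the series.* Let $z_1,\dots,z_q\in\mathbb R\times\operatorname{supp}\Gamma\times\operatorname{supp}\Gamma'$. For small $t_j\ge0$, the measure $\sum_jt_j\delta_{z_j}$ is admissible. By (B.2), the value of $F$ at this measure is a convergent power series in $t$. Define $q!\,K_q(z_1,\dots,z_q;\Gamma,\Gamma')$ to be the coefficient of $t_1\cdots t_q$. The function $K_q$ is symmetric in the $z_j$. It is continuous in $(s_1,\dots,s_q)$ by (A1), (B.2) and Lemma 4, because one choice of the $a_j$ is admissible for all $s$ in a bounded set.

The $K_q$ determine all the other coefficients. Given a multi-index $m$ with $\sum_im_i=q$, write each $t_i$ as a sum of $m_i$ new variables and extract the coefficient of the product of all new variables. This shows that the coefficient of $t^m$ is $q!/\prod_im_i!$ times the value of $K_q$ at the list in which $z_i$ occurs $m_i$ times. The constant term vanishes by (A3). Hence, for every finitely supported admissible $\sigma$,
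$$F(\sigma;\Gamma,\Gamma')=\sum_{q\ge1}\int K_q(\,\cdot\,;\Gamma,\Gamma')\,d\sigma^q. \tag{B.3}$$

*Step 3: each term is positive definite.* Fix $q$. Consider points $\xi=(\Gamma,u,\theta)$, with $u\in\mathbb R^q$ and $\theta\in(\operatorname{supp}\Gamma)^q$. For two such points, put $z_j=(u_j-u_j',\theta_j,\theta_j')$. We claim that
$$\mathcal K_q(\xi,\xi')=K_q(z_1,\dots,z_q;\Gamma,\Gamma')$$
is positive definite.

Take a finite set $\Xi$ of points, and $t>0$ so small that $t\sum_je^{2u_j}\delta_{\theta_j}\le\Gamma$ for each of them. Let $\Omega$ consist of $2q$ atoms $C_{j,0},C_{j,1}$ of mass $t$ and disjoint unit intervals $\Omega_1,\Omega_2,\dots$. Let $f_{\xi,\epsilon,l}$ have density $e^{2u_j}$ and shape $\theta_j$ on $C_{j,\epsilon_j}$, carry the rest of $\Gamma$ on $\Omega_l$, and vanish elsewhere.

For $l\ne l'$, the overlap measure of $f_{\xi,\epsilon,l}$ and $f_{\xi',\epsilon',l'}$ is $\sum_{j\in J}te^{u_j+u_j'}\delta_{z_j}$, where $J=\{j:\epsilon_j=\epsilon_j'\}$. By Lemma 2,
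$$\sum_J(-1)^{q-|J|}F\Big(\sum_{j\in J}te^{u_j+u_j'}\delta_{z_j};\Gamma,\Gamma'\Big)$$
is positive definite on $\Xi$. The alternating sum removes every monomial that omits one of the $q$ variables. It therefore equals
$$q!\,t^q\,e^{\sum_ju_j}\,e^{\sum_ju_j'}\,\mathcal K_q(\xi,\xi')+O(t^{q+1}).$$
Dividing by $t^q$ and letting $t\to0$ proves the claim.

*Step 4: the features.* Write $\mathcal K_q(\xi,\xi')=\langle e(\xi),e(\xi')\rangle$, where the vectors $e(\xi)$ span a dense subspace of a real Hilbert space $\mathbb K_q$. The kernel is invariant under a common translation of $u$ and $u'$, and it is continuous in these variables. Hence
$$U_q(s)\,e(\Gamma,u,\theta)=e(\Gamma,u+s,\theta)$$
defines a strongly continuous orthogonal group. Put $\Phi_{q,\Gamma}(\theta)=e(\Gamma,0,\theta)$. Then (B.3) becomes (3). Applying it to a pair with $X=Y$ gives (F1) for finitely supported $\Gamma$. We have proved that
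$$\rho(f,f')=\langle v(f),v(f')\rangle \tag{B.4}$$
whenever $f$ and $f'$ take finitely many values.

*Step 5: general spectral functions.* Suppose first that only the shape $\theta$ is finitely valued. Choose simple densities $p_l\to p$ almost everywhere, vanishing where $p$ does, with the same integral as $p$ over each level set of $\theta$. The angular measure is unchanged. The unit vectors $v(p_l,\theta)$ converge pointwise to the unit vector $v(p,\theta)$, hence in norm. By (A.1), (B.4) holds for all spectral functions with finitely many shapes.

Next, let $T_l:\mathbb S\to\mathbb S$ be finitely valued Borel maps that converge pointwise to the identity. For an arbitrary $\Gamma$, put $\Gamma_l=\Gamma\circ T_l^{-1}$, and regard $T_l$ as a spectral function on $(\mathbb S,\Gamma)$. By (B.4) and (A.1),
$$\sum_q\int\|\Phi_{q,\Gamma_l}\circ T_l-\Phi_{q,\Gamma_{l'}}\circ T_{l'}\|^2\,d\Gamma^q=2-2\rho(T_l,T_{l'})\to0\qquad(l,l'\to\infty),$$
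where $T_l$ acts on each coordinate. Define $(\Phi_{q,\Gamma})_q$ as the limit of this Cauchy sequence. It satisfies (F1). If $\Gamma$ has finite support, the same identity with $T_{l'}$ replaced by the identity map shows that the new definition agrees with the old one.

Let $(p,\theta)$ be any spectral function with angular measure $\Gamma$. Since the $U_q$ are orthogonal,
$$\|v(p,T_l\circ\theta)-v(p,\theta)\|^2=\sum_q\int\|\Phi_{q,\Gamma_l}\circ T_l-\Phi_{q,\Gamma}\|^2d\Gamma^q\to0.$$
Together with (A.1), this proves (B.4) in general.

Finally, regard the shapes in (F2) as spectral functions on their probability space. The sum in (F2) equals $2-2\rho(\Theta_l,\Theta)$, which tends to zero by (A.1). ∎

## C. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* For a spectral function $f=(p,\theta)$ and a word $w$, put
$$\varphi_{m,\tau}(f)=p^{(1+i\tau)/2}\,\theta^{\otimes m},\qquad v_w(f)=\bigotimes_{j\le q}\varphi_{m_j,\tau_j}(f).$$
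These are unit vectors in complex Hilbert spaces, and $\langle v_w(f_X),v_w(f_Y)\rangle=\prod_jh_{m_j,\tau_j}(X,Y)$. The integral (4) is real by the symmetry of $\nu$, so it satisfies (A2). It clearly satisfies (A3). Property (A1) follows from Lemma 1 and dominated convergence.

Conversely, let $\rho$ be isotropic. By its definition in Step 2, $K_q$ is then a function $K_q(s,c)$ of $s\in\mathbb R^q$ and $c=(\langle\theta_j,\theta_j'\rangle)_j$ alone. It is even in $s$ by the symmetry of $\rho$. By Step 3,
$$K_q\{u-u',(\langle\theta_j,\theta_j'\rangle)_j\}=\langle e(u,\theta),e(u',\theta')\rangle$$
for some vectors $e(u,\theta)$ indexed by $\mathbb R^q\times\mathbb S^q$. We show that
$$K_q(s,c)=\int_{(\mathcal M\times\mathbb R)^q}\prod_je^{i\tau_js_j}c_j^{m_j}\,d\nu_q \tag{C.1}$$
for a unique finite measure $\nu_q$. For $[0,\infty)$ and $\mathbb R$, this is Bochner's theorem on the groups $\mathbb R^q$ and $\mathbb R^q\times\{-1,1\}^q$. For $\mathbb H$, it is a theorem of Bochner–Schoenberg type, which we derive from Lemma 3.

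First, $K_q$ is jointly continuous. Take orthonormal $e_1,e_2$, and put $\theta_j=e_1$, $\theta_j'=c_je_1+(1-c_j^2)^{1/2}e_2$, $\Gamma=\delta_{e_1}$ and $\Gamma'=q^{-1}\sum_j\delta_{\theta_j'}$. The triples in (B.2) then depend continuously on $(s,c)$, and Lemma 4 applies.

Identify $\mathbb H$ with $\mathbb R\oplus L^2(0,\infty)$. For $b\in[0,1)^q$ and $A\in\mathcal J_q$, put
$$\theta_j^\pm(A)=\big(\pm b_j^{1/2},\ (1-b_j)^{1/2}I_{A_j}\big).$$
Apply Lemma 3 to $x_A=e\{s,\theta^+(A)\}$ and $y_A=e\{0,\theta^-(A)\}$. The cross inner products of the shapes are $c_j=-b_j+(1-b_j)r_j$. Hence $K_q(s,\cdot)$ is real analytic on the box $\prod_j(-b_j,1-2b_j)$. These boxes cover $(-1,1)^q$.

The choice $b=0$ gives $K_q(s,c)=\sum_m\kappa_m(s)c^m$ on $[0,1]^q$, with $\sum_m|\kappa_m(s)|\le K_q(0,\mathbf 1)$. By analytic continuation and continuity, the expansion holds on $[-1,1]^q$. Each $\kappa_m$ is even, and it is continuous by Lemma 4. Now apply Lemma 3 to $x_A=\sum_la_l\,e\{u_l,\theta^+(A)\}$, again with $b=0$. This gives $\sum_{l,l'}a_la_{l'}\kappa_m(u_l-u_{l'})\ge0$. Bochner's theorem, applied to each $\kappa_m$, proves (C.1).

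By uniqueness, $\nu_q$ has the required invariances. Property (F1) gives $\sum_qK_q(0,\mathbf 1)=1$, so the $\nu_q$ together form a probability measure $\nu$ on $\mathcal W$. Substituting (C.1) into (B.3) proves (4) for simple spectral functions, and (A.1) extends it to all. Finally, any permutation-invariant $\nu$ that represents $\rho$ satisfies (C.1), as one sees by extracting the coefficient of $t_1\cdots t_q$. So $\nu$ is unique. ∎

*Proof of Proposition 1.* Raising the variables to the power $\alpha$, we may assume $\alpha=1$. Then $N_X$ and $N_Y$ have intensity $x^{-2}dx$. Off the axes, $\mu$ is the image of $e^{-t}dt\,\sigma(ds)$ under $(x,y)=(e^{t+s},e^{t-s})$.

By the Wiener–Itô expansion (Last & Penrose, 2018, Chapters 12 and 18), centred statistics of unit variance correspond to sequences of real symmetric functions $g_q\in L^2\{(x^{-2}dx)^q\}$ with $\sum_q\|g_q\|^2=1$. Set $g_q=0$ when an argument is zero. The isometry for multiple integrals with respect to $N$ gives
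$$\mathrm{cov}\{\Psi(N_X),\Psi(N_Y)\}=\sum_q\int g_q(x)g_q(y)\,d\mu^q=\sum_q\int\!\!\int\tilde g_q(t+s)\,\tilde g_q(t-s)\,dt\,\sigma^q(ds),$$
where $\tilde g_q(t)=e^{-\sum_jt_j/2}g_q(e^{t_1},\dots,e^{t_q})$. By Plancherel's theorem, this is (4) with $\nu_q$ having density proportional to $|\mathcal F\tilde g_q(\tau/2)|^2$, where $\mathcal F$ is the Fourier transform. Every even, permutation-invariant density occurs: take $\mathcal F\tilde g_q$ to be its suitably scaled square root.

By (2), $\int|s|\,d\sigma\le\int\cosh(s)\,d\sigma\le1$, so $|h_{0,\tau}-h_{0,\tau'}|\le|\tau-\tau'|$. Add to each $\tau_j$ an independent uniform variable on $[-\delta,\delta]$. This makes $\nu$ absolutely continuous and changes (4) by at most $\int\min(2,q\delta)\,d\nu$, which tends to zero with $\delta$. ∎

## D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The map $f\mapsto p^{1/2}\theta$ is a bijection from the spectral functions onto the unit sphere of $L^2(\lambda;\mathbb H)$, or of $L^2(\lambda)$ in the scalar case. It turns $\rho^*$ into the inner product. After one atom is added to $\Omega$, every extension of a Gram matrix is realized by a further unit vector. Thus $\rho^*$ has the extension property, and by induction it attains every correlation matrix.

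For uniqueness, let $\rho$ be given by (4), and let $w$ be a word in the support of $\nu$. For real $a_l$,
$$\sum_{l,l'}a_la_{l'}\rho(f_l,f_{l'})=0\quad\Longrightarrow\quad\sum_la_lv_w(f_l)=0. \tag{D.1}$$
Indeed, the squared norm of the second sum is continuous in the word and has $\nu$-integral zero. We also use the fact that a sum $A'\otimes A''+B'\otimes B''$ of nonzero elementary tensors is elementary only if $A'$ is parallel to $B'$ or $A''$ is parallel to $B''$. We must show that $w$ is the one-letter word $(1,0)$.

(i) Take $X$ and $Y$ asymptotically independent, and $a,b>0$ with $a^2+b^2=1$. The extension property provides $Z$ with $\rho(Z,X)=a$ and $\rho(Z,Y)=b$. By (D.1),
$$v_w(f_Z)=a\,v_w(f_X)+b\,v_w(f_Y). \tag{D.2}$$
The functions $f_X$ and $f_Y$ have disjoint supports, so corresponding factors on the right are orthogonal. The left-hand side is elementary. Hence $w$ has one letter, say $(m,\tau)$.

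On $\{p_X>0\}$, (D.2) gives $p_Z=a^2p_X$ and $a^{i\tau}\theta_Z^{\otimes m}=\theta_X^{\otimes m}$. So $a^{i\tau}$ is real for every $a\in(0,1)$, and $\tau=0$. The correlation $-1$ is attained, so (D.1) gives $v_w(f')=-v_w(f)$ for some $f$ and $f'$. This excludes $m=0$.

These conclusions hold for every word in the support. Now take $X=Re_1$ and $Y=Re_2$, with $e_1,e_2$ orthonormal and $R$ a Pareto variable. Then $\rho(X,Y)=0$, so (D.2) holds again for a suitable $Z$. At almost every point of $\{p_X>0\}$, it makes $ae_1^{\otimes m}+be_2^{\otimes m}$ an elementary tensor. Hence $m=1$.

(ii) Suppose first that $w$ has at least two letters. By attainability and (D.1), there are $f_1,f_2,f_3$ whose vectors $A,B,C$ under $v_w$ satisfy $C=(A+B)/\surd2$. Split each vector into its first factor and the product of the others. In one of these two positions, the factors of $A$ and $B$ are parallel, and then so is the factor of $C$. Parallel unit vectors have equal moduli, so $p_1=p_2=p_3$. Pointwise, therefore, $B=\pm A$ and $C=\pm A$. This contradicts $C=(A+B)/\surd2$.

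So $w=(m,\tau)$. If $v_w(f')=-v_w(f)$, then $p'=p$, which is impossible for $m=0$. Since the correlation $-1$ is attained, $m=1$. The functions $v_w(f)$ take values in the closed set
$$\Sigma=\{\pm r^{1+i\tau}:r>0\}\cup\{0\}\subset\mathbb C.$$

For $N$ divisible by four, realize the correlation matrix with entries $\cos\{2\pi(j-l)/N\}$. By (D.1), evaluated at a suitable point of $\Omega$, there are complex numbers $(A,B)\ne(0,0)$ such that
$$A\cos(2\pi j/N)+B\sin(2\pi j/N)\in\Sigma\qquad\text{for all }j.$$
The set $\Sigma$ is invariant under multiplication by $r^{1+i\tau}$, so we may assume $|A|^2+|B|^2=1$. Letting $N\to\infty$ along a subsequence shows that $\Sigma$ contains an ellipse centred at zero, or a segment centred at zero.

On a nondegenerate ellipse, $z/|z|^{1+i\tau}$ would be continuous, take only the values $\pm1$, and change sign under $z\mapsto-z$. This is impossible. So $\Sigma$ contains a segment through zero, which forces $\tau=0$. ∎

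*Proof of Theorem 4.* Write $m_t=E|G_1|^t$. By Breiman's lemma, the spectral functions are $G_1/m_\alpha^{1/\alpha}$ and $G_2/m_\alpha^{1/\alpha}$. Both angular measures are uniform on $\{-1,1\}$, whatever the value of $r$. Denote the corresponding features by $\Phi_q$.

By (B.1), $\rho(X,Y)=\sum_qE\langle\Psi_q(G),\Psi_q(G')\rangle$. Here $G$ and $G'$ are standard normal vectors in $\mathbb R^q$ with cross-covariance $rI$, and
$$\Psi_q(g)=\prod_j(|g_j|^\alpha/m_\alpha)^{1/2}\ U_q\big[\{\tfrac12\log(|g_j|^\alpha/m_\alpha)\}_j\big]\,\Phi_q(\mathrm{sgn}\,g).$$
Expanding $\Psi_q$ in Hermite polynomials gives a power series in $r$ with nonnegative coefficients. Writing $G^j$ for the coordinates of $G$, we have $\beta_1=\sum_q\sum_{j\le q}\|E\,G^j\Psi_q(G)\|^2$.

The signs and the absolute values of the coordinates are independent, and the $U_q$ are orthogonal. Hence
$$\|E\,G^j\Psi_q(G)\|^2\le\frac{m_{1+\alpha/2}^2}{m_\alpha}\Big(\frac{m_{\alpha/2}^2}{m_\alpha}\Big)^{q-1}\big\|E\{\mathrm{sgn}(G^j)\,\Phi_q(\mathrm{sgn}\,G)\}\big\|^2.$$
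Since $m_{\alpha/2}^2\le m_\alpha$, Bessel's inequality and (F1) give $\beta_1\le m_{1+\alpha/2}^2/m_\alpha$. The formula $m_t=2^{t/2}\Gamma\{(t+1)/2\}/\pi^{1/2}$ identifies this bound with $\beta^*(\alpha)$.

For $\rho^*$, only $q=1$ occurs, $U_1$ is trivial and $\Phi_1(\theta)=\theta$, so equality holds. By the Cauchy–Schwarz inequality, $m_{1+\alpha/2}^2\le m_2m_\alpha=m_\alpha$, with equality only if $\alpha=2$. In that case $\rho^*(X,Y)=E(G_1G_2)=r$. ∎

## E. Proof of Theorem 5

Fix $a$ and $b$, and omit these subscripts. The letter $C$ denotes constants that depend only on $d$ and $\psi$. We have $D_jM=Mw_j$ and $D_jw_a=w_a\{w_j-I(j=a)\}$. Hence $g$, $D_jg$ and $D_jD_lg$ are bounded, and they vanish unless $\min_ju_j<d$. They contain the factor $(w_aw_b)^{1/2}$, so they are continuous on $\mathbb H^d\setminus\{0\}$.

In the representation (1) with $\alpha=1$, put $P=\sum_jp_j$ and $t=1/r$. Then
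$$s^{(n)}\to\int g\,d\mu=\int\!\!\int_0^\infty\psi(t/P)\,\frac{(p_ap_b)^{1/2}}P\,\langle\theta_a,\theta_b\rangle\,dt\,d\lambda=\rho^*_{ab}.$$

Let $x_i=(k/n)(\Theta_{ji}/V_{ji})_j$, so that $u_{ji}=nV_{ji}/k$. Let $\hat x_i$ have the same shapes, with $u_{ji}$ replaced by $R_{ji}/k$. Then $k\hat s=\sum_ig(\hat x_i)$. Put $\mathcal E_i=\{1/k\le\min_ju_{ji}\le2d\}$.

The expected number of indices with $\min_ju_{ji}<1/k$ is at most $d$. With probability tending to one, for each $j$, more than $dk$ of the $V_{jl}$ are at most $2dk/n$. On this event, $g(\hat x_i)=g(x_i)=0$ whenever $\min_ju_{ji}>2d$. So the indices for which $\mathcal E_i$ fails contribute $O_p(1)$ to $\sum_i\{g(\hat x_i)-g(x_i)\}$.

Put $\eta_{ji}=R_{ji}/(nV_{ji})-1$. Then
$$\Big|g(\hat x_i)-g(x_i)-\sum_jD_jg(x_i)\,\eta_{ji}\Big|\le C\sum_j\eta_{ji}^2. \tag{E.1}$$
This follows from Taylor's formula if all $|\eta_{ji}|\le1/2$, and from boundedness otherwise. Moreover,
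$$\eta_{ji}=\frac{1-V_{ji}}{nV_{ji}}+\frac1{nV_{ji}}\sum_{l\ne i}\{I(V_{jl}<V_{ji})-V_{ji}\}. \tag{E.2}$$
On $\mathcal E_i$, therefore, $E(\eta_{ji}^2\mid x_i)\le2/(nV_{ji})$. We also have
$$E(I_{\mathcal E_i}/V_{ji})\le\int_{1/n}^{k/n}\frac{dv}v+\frac nk\,\mathrm{pr}(\mathcal E_i)\le\log k+2d^2. \tag{E.3}$$
The remainders in (E.1) and the first terms in (E.2) thus contribute $O_p(\log k)$. Consequently,
$$k\hat s=\sum_ig(x_i)+\sum_{i\ne l}T_{il}+O_p(\log k),\qquad T_{il}=I_{\mathcal E_i}\sum_jD_jg(x_i)\,\frac{I(V_{jl}<V_{ji})-V_{ji}}{nV_{ji}}.$$

Here $E(T_{il}\mid x_i)=0$, and $E(T_{il}^2)\le Cn^{-2}\log k$ by (E.3). The variables $T_{il}-E(T_{il}\mid x_l)$ are uncorrelated for different unordered pairs, so their sum has variance $O(\log k)$. Further, $nE(T_{il}\mid x_l)$ is the centred version of $\sum_jL_{nj}(u_{jl})$, where
$$L_{nj}(t)=\frac nk\,E\big\{I_{\mathcal E_1}\,I(u_{j1}>t)\,u_{j1}^{-1}D_jg(x_1)\big\}.$$
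With $J_n=g+(1-1/n)\sum_jL_{nj}(u_j)$, we obtain
$$k^{1/2}(\hat s-s^{(n)})=k^{-1/2}\sum_l\{J_n(x_l)-EJ_n(x_l)\}+o_p(1). \tag{E.4}$$

Since the $V_j$ are uniform, $|L_{nj}(t)|\le C\log(1+1/t)$ and $|L_{nj}(t)-L_{nj}(t')|\le C|\log(t/t')|$. For fixed $t$, removing $I_{\mathcal E_1}$ changes $L_{nj}(t)$ by $O(1/k)$. The remaining integrand is bounded, vanishes near the origin and is $\mu$-almost everywhere continuous. Regular variation thus gives $L_{nj}\to L_j$ pointwise, and hence locally uniformly on $(0,\infty)$.

The square and the cube of $\log(1+1/t)$ are integrable on $(0,\infty)$. It follows that $(n/k)E|J_n|^3$ is bounded. It also follows that cutting the $L_{nj}$ off continuously outside $[\delta,1/\delta]$ changes the second moments, multiplied by $n/k$, by an amount that tends to zero with $\delta$, uniformly in $n$. Therefore
$$\frac nk\,E(J_{n,ab}J_{n,a'b'})\to\int J_{ab}J_{a'b'}\,d\mu.$$
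The same envelope gives $(n/k)(EJ_n)^2=O\{(k/n)\log^2(n/k)\}\to0$.

Lyapunov's theorem and the Cramér–Wold device now apply to (E.4), jointly for all $a$ and $b$. Since $s^{(n)}_{aa}\to1$, the delta method replaces $J_{ab}$ by $Q_{ab}$ and completes the proof. ∎
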